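# A STEIN PHENOMENON IN THE SELECTION OF A NORMAL LINEAR REGRESSION MODEL WITH A RANDOM DESIGN

Claude

*Autonomous unpublished manuscript*

Stone (1981) proved that, for a fixed design, penalized least squares is an admissible way of choosing among submodels of a normal linear model, whatever their dimensions. Here the design is random, with a known distribution, and the competitors are still only selection rules. For known variance, and under density and moment conditions on the design, Stone's rule is shown to be admissible if and only if two requirements hold: every submodel costing less than the full model has dimension at most 2, and every submodel costing the same has dimension at most 2 plus its codimension. The method also applies to all subsets regression with unknown variance and in-sample squared error loss, when the design points are drawn independently from a density that is bounded away from zero on some open set. There AIC, BIC and $C_p$ are inadmissible with three or more predictors. With four or more, some rule for choosing a subset has everywhere smaller risk than the full least squares fit.

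*AMS subject classifications.* Primary 62C15; secondary 62J05.

*Key words and phrases.* Admissibility, ancillarity, complexity, model selection, random design, Stein phenomenon.

## 1. General discussion and statement of results

Consider a $p$-dimensional space $M_0$ of measurable functions, together with distinct proper subspaces $M_1,\dots,M_K$, the submodels. Let $n>p$. The design $(x_1,\dots,x_n)$ is random with a known distribution, and almost surely no nonzero member of $M_0$ vanishes at all the $x_i$. Given the design, the responses $Y_i$ are independent $N(m(x_i),\sigma^2)$ variables, where $m\in M_0$.

Accuracy is measured by an inner product norm $\|\ \|$ on $M_0$ of one of two kinds. The first is the *empirical norm*, $\|m\|^2=n^{-1}\sum m(x_i)^2$. The second is any *fixed norm*, such as the $L^2$ norm for the distribution of a future design point. Write $\bar m_0$ for the least squares estimate and $\bar m_k$ for its orthogonal projection on $M_k$. In the empirical norm, $\bar m_k$ is the least squares fit of $M_k$. Given real costs $C_0,\dots,C_K$, the loss from choosing $M_k$ is

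$$L(m,k)=\|\bar m_k-m\|^2+C_k. \tag{1.1}$$

A selection rule chooses $k$ from the design and the responses, possibly with randomization. Its risk is its loss averaged over both. Unless otherwise stated, admissibility refers to the class of selection rules. A rule is *strictly dominated* if another has smaller risk at every parameter value.

Let $\bar k$ minimize $\|\bar m_k-\bar m_0\|^2+C_k$. For a fixed design, Stone (1981) proved that $\bar k$ is always admissible. Kempthorne (1984) proved that, for a fixed design, the empirical norm and zero costs, every selection rule is admissible. These results suggest that Stein's phenomenon concerns the fitting of a model and not its selection. Stone pointed out, however, that the design points and the penalties may be random in applications. It will be shown that a random design produces a Stein phenomenon in selection itself.

Call a submodel *cheap* if $C_k<C_0$ and *neutral* if $C_k=C_0$. The decisive condition is

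$$\dim M_k\le 2\ \text{ for every cheap } M_k,\qquad \dim M_k\le 2+\operatorname{codim}M_k\ \text{ for every neutral } M_k. \tag{1.2}$$

Some assumptions on the design are needed, since a fixed design is a special case of a random one. Throughout, $|\ |$ is the Euclidean norm of a vector or matrix. Let $\Sigma$ be the inverse of the Gram matrix of the design in some basis of $M_0$, and put $\Lambda=1+|\Sigma|+|\Sigma^{-1}|$.

Suppose $M_k$ has dimension $q$ and codimension $r$. A basis of $M_0$ is *adapted* to $M_k$ if its first $q$ members span $M_k$. Such a basis splits the design matrix as $(W,X)$, where $W$ is $n\times q$ and $X$ is $n\times r$. Set

$$\Gamma=(W'W)^{-1},\qquad B=\Gamma W'X,\qquad A=\{(X-WB)'(X-WB)\}^{1/2}.$$

The submodel is *regular* if, for some adapted basis, there is a point $(\Gamma_0,B_0,A_0)$, with $\Gamma_0$ and $A_0$ positive definite, having the following property. For each neighborhood $\mathcal N$ of that point, the distribution of $(B,A)$, restricted to the event $(\Gamma,B,A)\in\mathcal N$, is at least a positive multiple of Lebesgue measure on some nonempty open set. (Here $A$ ranges over symmetric matrices.)

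The submodel is *strongly regular* if, for some adapted basis, the distribution of $(W,X)$ is at least the product of a nonzero measure and Lebesgue measure on a ball centered at $X=0$. Strong regularity implies regularity (Lemma 4).

**THEOREM 1.** *Let $\sigma$ be known, and let the norm be empirical or fixed.*

(i) *There is an $s\ge1$, depending only on $p$, such that if $E\Lambda^s<\infty$ and (1.2) holds, then $\bar k$ is admissible.*

(ii) *Suppose $E\Lambda<\infty$. If a cheap submodel of largest dimension is regular and has dimension at least 3, then $\bar k$ is strictly dominated.*

(iii) *Suppose $E\Lambda<\infty$ and all cheap submodels have dimension at most 2. If a strongly regular neutral submodel violates (1.2), then $\bar k$ is strictly dominated.*

*In particular, if $E\Lambda^s<\infty$ and every submodel of dimension at least 3 is strongly regular, then $\bar k$ is admissible if and only if (1.2) holds.*

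The following are Stone's two examples. In both, take $C_k=c\dim M_k$. Let the $x_i$ be independent, with finite moments of all orders and a common bounded density that is bounded away from zero on some open set. The hypotheses of the theorem are checked in Section 2.

**EXAMPLE 1** (Polynomial regression). The models are the polynomials in one variable of degree at most $j$, for $0\le j\le d$. For $c>0$ and all large $n$, the rule $\bar k$ is admissible if and only if $d\le2$.

**EXAMPLE 2** (All subsets regression). Each model contains an intercept and a subset of $d$ predictors. For $c>0$ and all large $n$, the rule $\bar k$ is admissible if and only if $d\le2$. For $c=0$ it always chooses the full model, and for all large $n$ it is admissible if and only if $d\le3$.

The next theorem treats the criteria used when $\sigma$ is unknown. Let $S_k$ be the residual sum of squares of $M_k$. An *information criterion* chooses $k$ to minimize $F_k(S_k/S_0)$, where each $F_k$ is continuous, strictly increasing and unbounded on $[1,\infty)$. AIC and BIC have $F_k(t)=n\log t+c\dim M_k$, and Mallows' $C_p$ has $F_k(t)=(n-p)t+2\dim M_k$. Taking $F_k(t)=t$ gives the full model.

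**THEOREM 2.** *Let $\sigma$ be unknown, and let the loss be $\|\bar m_k-m\|^2$ in the empirical norm. Suppose every submodel of dimension at least 3 is strongly regular. If (1.2) fails with $F_k(1)$ in place of $C_k$, then the information criterion is strictly dominated.*

In Example 2 this applies for every $n\ge d+2$, and only the lower bound on the density is needed. Thus AIC, BIC and $C_p$ are inadmissible when $d\ge3$. When $d\ge4$, one can select a subset, fit it by ordinary least squares, and have smaller risk than the full fit for all $m$ and $\sigma$. By Kempthorne's theorem, this is impossible for every fixed design.

Two short complements concern fixed designs. The first shows that estimating the variance in the penalties does not destroy admissibility. The second confirms, for $m\in M_0$, Stone's conjecture that selection and fitting taken together are inadmissible when $p\ge3$.

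**THEOREM 3.** *Let the design be fixed and $\sigma$ unknown, and put $\hat\sigma^2=S_0/(n-p)$.*

(i) *The rule minimizing $\|\bar m_k-\bar m_0\|^2+\hat\sigma^2C_k$ is admissible for the loss $\|\bar m_k-m\|^2+\sigma^2C_k$.*

(ii) *If $p\ge3$, there is an estimate $\hat m\in M_{\bar k}$ such that $E\|\hat m-m\|^2<E\|\bar m_{\bar k}-m\|^2$ for all $m\in M_0$ and all $\sigma$.*

The closest predecessor of Theorems 1 and 2 is the ancillarity paradox of Brown (1990). He showed that the least squares estimate of an intercept, admissible for each fixed design, can be improved when the design is random. See also Baranchik (1973), Berger (1976) and Spiess (2017), and Wang (1999) for confidence estimation. In those works the improvement comes from adjusting a numerical estimate. Here only $K+1$ actions are available. The critical dimension belongs to the submodels, and for neutral submodels it depends on the codimension.

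Several ideas in the proofs are borrowed. Theorem 1(i) uses the method of Blyth (1951), and the role of dimension 2 is that found by Brown (1971). The divergence inequality in Lemma 1 is modeled on Stein (1981). Hoff and Yu (2019) and Sengupta and Janson (2024) use the fit of a submodel to guess the sign of an omitted coefficient. The prior for Theorem 3(i) is of the type introduced by Kiefer and Schwartz (1965); see Takada (1982) for earlier admissibility results on variable selection rules. Theorem 3(ii) is in the spirit of Sclove, Morris and Radhakrishnan (1972), and Kempthorne (1987) studies estimation with a complexity cost.

The main device here is an integration by parts in the design (Lemma 2). It gives a weak additional observation of the omitted coefficients, which is used to move the boundary between two models. Section 2 gives a canonical form and Section 3 proves admissibility. The improved rules are constructed in Sections 4 to 6.

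## 2. Canonical form

Choose a basis, and identify $m$ with its coefficient vector $\theta\in\mathbb R^p$ and $M_k$ with a subspace $V_k$. Given the design, $\bar m_0$ becomes $Z\sim N(\theta,\sigma^2\Sigma)$. The inner product is $(u,v)=u'Hv$, where $H$ is fixed or equals $\Sigma^{-1}/n$. Let $U_k$ be the orthogonal projection on the complement of $V_k$ for this inner product, and put

$$\Delta_k(z)=\|U_kz\|^2+C_k-C_0 .$$

Then $\bar k$ minimizes $\Delta_k(Z)$, and

$$L(\theta,k)-L(\theta,0)=\Delta_k(Z)-2(U_kZ,Z-\theta). \tag{2.1}$$

For $k\ne l$ the polynomial $\Delta_k-\Delta_l$ is not constant, so ties have probability zero. Since $\Delta_0=0$, almost surely $\bar k$ is $0$ or the index of a cheap submodel, and $\|U_{\bar k}Z\|$ is bounded by a constant.

In a basis adapted to $M_k$, write $\theta=(\gamma,\beta)$ and $Z=(\hat\gamma,\hat\beta)$, and identify $V_k=\{\beta=0\}$ with $\mathbb R^q$. Then $\|U_k\theta\|^2=\beta'J\beta$, where $J$ is a fixed positive definite matrix or $A^2/n$. Thus (2.1) equals

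$$D=2\hat\beta'J\beta-\hat\beta'J\hat\beta+C_k-C_0. \tag{2.2}$$

Put $G=\hat\gamma+B\hat\beta$ and $T=A\hat\beta$. Given the design, $G$, $T$ and $S_0$ are independent, with

$$G\sim N(\gamma+B\beta,\sigma^2\Gamma),\qquad T\sim N(A\beta,\sigma^2I),\qquad S_0\sim\sigma^2\chi^2_{n-p}.$$

For any $(\gamma_1,\beta_1)$,

$$|Y-W\gamma_1-X\beta_1|^2=S_0+|W(G-\gamma_1-B\beta_1)|^2+|T-A\beta_1|^2 . \tag{2.3}$$

When $\sigma$ is known it will be taken to be 1. The letters $C$ and $c$, without subscripts, denote positive constants that do not depend on $\theta$.

The examples will now be checked. In Example 2, choose a box on which the density is bounded away from zero. Let the columns of $X$ be the omitted predictors, centered at the midpoint of the box. Every submodel is then seen to be strongly regular.

In Example 1, consider the submodel of degree $d-1$ and let $n\ge2d$. The power sums $s_j=\sum_i x_i^j$, $1\le j\le 2d$, have independent differentials wherever the $x_i$ are distinct. Differentiating the normal equations gives

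$$(W'W\,dB)_i=ds_{i+d}-\sum_{j=0}^{d-1}B_j\,ds_{i+j},\qquad 0\le i<d .$$

This system is triangular in $ds_d,\dots,ds_{2d-1}$, with unit diagonal, while $s_{2d}$ moves $A$ alone. Hence the map from the design to $(B,A)$ is a submersion at such points, and the submodel is regular.

In both examples, the determinant of a block of $p$ rows of the design matrix is a nonzero polynomial in the design points. The bounded density and the moments then imply that the least singular value of the block is below $t$ with probability $O(t^c)$. There are $\lfloor n/p\rfloor$ independent blocks, and the least singular value of the whole matrix is at least that of each block. So $E\Lambda^s<\infty$ for large $n$.

## 3. Proof of Theorem 1(i)

For small $\epsilon>0$ let $N=\exp(\epsilon^{-2})$, and set

$$\pi(\theta)=(1+|\theta|)^{-\epsilon}(1+|\theta|/N)^{-p-3},\qquad \alpha(\theta)=\frac{|\nabla\pi|}{\pi}=\frac{\epsilon}{1+|\theta|}+\frac{p+3}{N+|\theta|}.$$

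Every rule has finite integrated risk under $\pi$. If $V$ is a subspace and $j\ge\max(\dim V,3/2)$, polar coordinates give

$$\int_V\pi\alpha^j\le C(\epsilon^{j-1}+N^{-\epsilon})\to0\qquad\text{as }\epsilon\to0. \tag{3.1}$$

Given the design, let $\bar\pi$ be the convolution of $\pi$ with the $N(0,\Sigma)$ density. The posterior mean of $\theta$ at $Z=z$ is $z+b$, where $b=\Sigma\nabla\bar\pi/\bar\pi$. Put

$$e_k=\Big[\,2\|(U_k-U_{\bar k})z\|\,\|b\|-\tfrac12(\Delta_k-\Delta_{\bar k})\Big]_+ .$$

By sufficiency, a competing rule $\hat k$ may be taken to be a randomized function of the design and $Z$. By (2.1), its integrated risk exceeds that of $\bar k$ by at least

$$\tfrac12E\int\bar\pi\,(\Delta_{\hat k}-\Delta_{\bar k})\,dz-\sum_kE\int\bar\pi\,e_k\,dz .$$

Now $\bar\pi\to1$ pointwise. By Fatou's lemma the first term has a positive lower limit unless $\hat k=\bar k$ almost surely. It therefore suffices to prove that $E\int\bar\pi e_k\,dz\to0$ for each $k$.

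Write $u\lesssim v$ if $u\le C\Lambda^jv$, where $j$ depends only on $p$, and $C$ does not depend on $\epsilon$, $z$ or the design. The eigenvalues of $H$ and $H^{-1}$ are $\lesssim1$. Also

$$(1+|y|)^{-p-4}\le\frac{\pi(z+y)}{\pi(z)}\le(1+|y|)^{p+4},\qquad \alpha(z+y)\le(1+|y|)\alpha(z).$$

It follows that $\bar\pi\lesssim\pi\lesssim\bar\pi$ and $\|b\|\lesssim\alpha\le1$.

Fix $l\ne k$, where $l=0$ or $M_l$ is cheap, and let $\Omega=\{z:\bar k=l,\ e_k>0\}$. On $\Omega$ one has $\|U_lz\|\le C$ and $\|U_kz\|^2\le C+4(\|U_kz\|+C)\|b\|$. Consequently

$$\|U_kz\|\lesssim1,\qquad e_k\lesssim\alpha,\qquad 0\le\Delta_k-\Delta_l\lesssim\alpha\qquad\text{on }\Omega. \tag{3.2}$$

For a subspace $V$ to be chosen, write $z=v+y$, with $v\in V$ and $y$ in the Euclidean complement of $V$. Note that $\pi(z)\le\pi(v)$ and $\alpha(z)\le\alpha(v)$. In each of four cases it will be shown that

$$\int_\Omega\bar\pi e_k\,dz\lesssim\int_V\pi\alpha^j\qquad\text{for some }j\ge\max(\dim V,3/2). \tag{3.3}$$

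*Case 1: $l=0$ and $C_k>C_0$.* By (3.2), $1\lesssim\alpha$ on $\Omega$, so $e_k\lesssim\alpha^{p+1}$. Take $V=\mathbb R^p$ and $j=p+1$.

*Case 2: $l=0$ and $M_k$ is neutral, of codimension $r$.* On $\Omega$, $\|U_kz\|\le4\|b\|$ and $e_k\le2\|b\|^2$. Take $V=V_k$. For each $v$, the section of $\Omega$ has volume $\lesssim\alpha(v)^r$. So one may take $j=r+2$, which is at least $\dim V_k$ by (1.2).

*Case 3: exactly one of the two models is cheap.* Call it $M_i$. If $i=k$, then $\Delta_l=0$. If $i=l$, then $\Delta_l\le0\le\Delta_k$. In either event $|\Delta_i|\lesssim\alpha$ on $\Omega$. Take $V=V_i$. Each section lies in a shell about the ellipsoid $\|U_iy\|^2=C_0-C_i$ and has volume $\lesssim\alpha(v)$. So $j=2$ serves.

*Case 4: both models are cheap.* Take $V=V_k\cap V_l$, which has dimension at most 1. By (3.2), $|y|\lesssim1$ on $\Omega$. One of the two subspaces, say $V_k$, contains a Euclidean unit vector $u$ orthogonal to $V$, and $u\notin V_l$. On lines parallel to $u$, the function $\Delta_k-\Delta_l$ is a quadratic whose leading coefficient has absolute value $\|U_lu\|^2\gtrsim1$. Each section therefore has volume $\lesssim\alpha(v)^{1/2}$, and $j=3/2$ serves.

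Let $s\ge 1$ bound the powers of $\Lambda$ implicit in (3.3). Taking expectations and using (3.1) completes the proof. ∎

## 4. Preparatory lemmas

Let $\nu$ be an integer with $2\le\nu<q$, and put $\nu'=\nu/(\nu-1)$. The value $\nu=2$ will be used for cheap submodels and $\nu=r+2$ for neutral ones. A *double cone* is a closed cone in $\mathbb R^q$ whose interior contains two opposite unit vectors $\pm y_0$. Given finitely many proper subspaces, there is a double cone that meets them only at the origin.

**LEMMA 1.** *Given a double cone $\mathcal C$ and $N\ge1$, there is a smooth bounded vector field $g$ on $\mathbb R^q$, with bounded first derivatives and support in $\{y\in\mathcal C:|y|\ge N\}$, such that*

$$|g|^{\nu'}\le\operatorname{div}g\le C .$$

*Moreover $\operatorname{div}g(y)\ge|y|^{-\nu}$ if $|y|\ge2N$ and $y/|y|$ lies in a certain neighborhood of $\{y_0,-y_0\}$. Neither $C$ nor this neighborhood depends on $N$.*

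**PROOF.** Let $\chi_1$ be a smooth function from the sphere to $[0,1]$, supported in $\mathcal C$ and equal to 1 near $\pm y_0$. Let $\chi_2$ be smooth and nondecreasing, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Put $g(y)=\chi_1(y/|y|)\chi_2(|y|/N)\,y/|y|^\nu$. Then $|g|^{\nu'}=(\chi_1\chi_2)^{\nu'}|y|^{-\nu}$, and

$$\operatorname{div}g=\chi_1\{(q-\nu)\chi_2+(|y|/N)\chi_2'\}|y|^{-\nu}.\qquad∎$$

Let $\mathcal B$ be an open ball of $q\times r$ matrices. Let $f=\zeta^\nu$, where $\zeta\ge0$ is smooth, not identically zero, and has compact support in $\mathcal B$. Regard $\nabla f$ as a $q\times r$ matrix. For $\tau>0$ define

$$h=-\{\nabla f(B)\}'g(G/\tau)\in\mathbb R^r,\qquad h_0=f(B)\,(\operatorname{div}g)(G/\tau). \tag{4.1}$$

**LEMMA 2.** *Suppose $B$ is uniform on $\mathcal B$ and $G=\gamma+B\beta+e$, where $e$ is independent of $B$ and has a positive density. Put $Q=Q(\tau)=Eh_0$. Then $Q>0$ and*

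$$Eh=Q\beta/\tau,\qquad |h|^{\nu'}\le Ch_0,\qquad 0\le h_0\le C,$$

*where $C$ does not depend on $N$ or $\tau$.*

**PROOF.** For fixed $e$, integration by parts gives

$$-\int\sum_i\frac{\partial f}{\partial B_{ij}}\,g_i\Big(\frac{\gamma+B\beta+e}{\tau}\Big)dB=\frac{\beta_j}{\tau}\int f(B)\,(\operatorname{div}g)\Big(\frac{\gamma+B\beta+e}{\tau}\Big)dB .$$

This proves the identity. The remaining assertions follow from Lemma 1 and $|\nabla f|^{\nu'}\le Cf$. ∎

The number $Q$ depends on $\theta$ and can be extremely small. Every gain and every error below will be bounded by a multiple of it.

Two kinds of modification will be made to a rule. The first moves a spherical boundary in $\mathbb R^r$ from radius $\rho$ to radius $\rho-v(\omega)$, where $\omega$ ranges over the unit sphere and $|v|\le\rho/2$. For smooth $\Phi$, the mean value theorem gives

$$\int\!\!\int_{\rho-v(\omega)}^{\rho}\Phi(t\omega)t^{r-1}\,dt\,d\omega=\rho^{r-1}\!\int v(\omega)\Phi(\rho\omega)\,d\omega+O\big(\sup v^2\,\sup(|\Phi|+|\nabla\Phi|)\big). \tag{4.2}$$

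The last supremum is over the shell swept out. When $r=1$, $d\omega$ is counting measure on $\{\pm1\}$. The second modification selects a submodel on a small half ball.

**LEMMA 3.** *Let $p_0$ be a spherically symmetric density on $\mathbb R^r$, continuous and positive near 0. For every sufficiently small $u\in\mathbb R^r$ there is a set $\mathcal H(u)=\{y:|y|\le t,\ y\cdot u<0\}$ such that, for all $b,\xi\in\mathbb R^r$,*

$$-\int_{\mathcal H(u)}(b\cdot y)\,e^{\xi\cdot y}p_0(y)\,dy\ \ge\ b\cdot u-C|u|^{(r+2)/(r+1)}|b||\xi|e^{|\xi|/2}.$$

**PROOF.** By symmetry and monotonicity, $t$ can be chosen so that $\int_{\mathcal H(u)}y\,p_0(y)\,dy=-u$. Then $t\le C|u|^{1/(r+1)}\le1/2$. Now use $|e^{\xi\cdot y}-1|\le t|\xi|e^{|\xi|/2}$ on $\mathcal H(u)$. ∎

A *weight* is a function $w$ of the design with $0\le w\le1$ and $Ew>0$. It defines a probability $P^*$ by $E^*(\cdot)=E(w\,\cdot)/Ew$. The *gain* of a modified rule is its reduction in risk divided by $Ew$. The quantities $v$ and $u$ above will be proportional to $w$. Their linear terms therefore average exactly under $E^*$, and their error terms are bounded by $E^*$-averages because $w^{\nu'}\le w$.

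Let $a$ be the least eigenvalue of $A$. Let $\mathcal A$ be the set of positive definite $A$ whose largest eigenvalue is at most $2a$.

**LEMMA 4.** *A strongly regular submodel is regular. It also admits a weight with the following properties. Under $P^*$ the matrices $W$, $B$ and $A$ are independent, $W$ lies in a compact set of matrices of rank $q$, $B$ is uniform on a ball $\mathcal B$, and $A\in\mathcal A$ with $|A|\le1$. For $0<\lambda<1$ and $\Psi\ge0$,*

$$E^*\Psi(\lambda A)\le\lambda^{-(n-q)r}E^*\Psi(A). \tag{4.3}$$

**PROOF.** Write $X=WB+O\,\Xi$, where the columns of $O$ are a measurably chosen orthonormal basis for the complement of the column space of $W$. Then $A^2=\Xi'\Xi$ and $dX=\det(W'W)^{r/2}\,dB\,d\Xi$.

Restrict $W$ to a suitable compact set. The distribution of $(W,B,\Xi)$ is then at least a positive multiple of a product distribution in which $B$ is uniform on a small ball and $\Xi$ is uniform on $\{|\Xi|<c,\ A\in\mathcal A\}$, with $c\le1$. Let $w$ be the corresponding Radon–Nikodym derivative.

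The range of $\Xi$ is carried into itself by multiplication by $\lambda$, which gives (4.3). Regularity follows from the independence, since $\Xi\mapsto A$ is a submersion at matrices of rank $r$. ∎

Under this weight $(B,G)$ is independent of $(A,T,S_0)$. Hence Lemma 2 applies conditionally on $(A,T,S_0)$, even if $\tau$ is a function of these variables.

## 5. Proof of Theorem 1(ii) and (iii)

**Proof of (ii).** Let $M_k$ be the submodel in the statement and take $\nu=2$. Put

$$\rho^2=C_0-C_k,\qquad R=J^{1/2}\hat\beta,\qquad b=J^{1/2}\beta .$$

Then $\Delta_k=|R|^2-\rho^2$ and $D=2R\cdot b-|R|^2-\rho^2$.

The other submodels must first be kept out of the way. Confine $(\Gamma,B,A)$ to a small compact neighborhood of $(\Gamma_0,B_0,A_0)$. If $|R|\le2\rho$, then $Z$ is within a bounded distance of $(G,0)$. So there is a constant $d_0$ with the following property. Let $\mathcal F$ be the set of points of $V_k$ within distance $d_0$ of some other cheap $V_l$. Then, almost surely on the event $\{|R|\le2\rho,\ G\notin\mathcal F\}$,

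$$\bar k=k\ \text{ if }|R|<\rho,\qquad \bar k=0\ \text{ if }|R|>\rho. \tag{5.1}$$

No other cheap $V_l$ contains $V_k$. Choose a double cone in $V_k$ that meets these subspaces only at 0, and let $g$ be given by Lemma 1.

Next the dependence of $G$ on $\Gamma$ is removed. For $0<\delta\le1$, shrink the neighborhood to one, $\mathcal N$, on which $\Gamma_0-\delta I\le\Gamma\le\Gamma_*$, where $\Gamma_*=\Gamma_0+\delta I$. Add to $G$ an auxiliary $N(0,\Gamma_*-\Gamma)$ vector, and call the sum $\tilde G$. Given the design, $\tilde G$ is $N(y,\Gamma_*)$ with $y=\gamma+B\beta$, and $(G,\tilde G)$ is independent of $R$. Let $\varphi$ be the $N(0,\Gamma_*)$ density and put $\bar g=\varphi*\operatorname{div}g$.

**LEMMA 5.** *If $\delta$ is small enough, there are a constant $d_1$ and numbers $\eta_N$, tending to 0 as $N\to\infty$, with the following property. For large $N$, all designs with $(\Gamma,B,A)\in\mathcal N$, all $\theta$ and all $y_1\in\mathbb R^q$,*

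$$P(G\in\mathcal F,\ \tilde G\in\operatorname{supp}g\mid\text{design})\le\eta_N\,e^{d_1|y-y_1|^2}\,\bar g(y_1).$$

**PROOF.** The constants in this proof do not depend on $\delta$ or $N$. For large $N$, each $x\in\mathcal F$ is at distance at least $c(|x|+N)$ from the support of $g$. The auxiliary vector has covariance at most $2\delta I$, and the density of $G$ is at most $C\varphi(x-y)$. The probability is therefore at most

$$C\int\varphi(x-y)\exp\{-c(|x|+N)^2/\delta\}\,dx. \tag{5.2}$$

Given $x$, put $x_1=x+y_1-y$ and $t=C(|x_1|+N)$. If this $C$ is large, Lemma 1 shows that $\operatorname{div}g\ge(2t)^{-2}$ on the two unit balls centered at $x_1\pm ty_0$. For all $z$ and $u$,

$$\varphi(z+u)+\varphi(z-u)\ge2\varphi(z)\exp(-u'\Gamma_*^{-1}u/2).$$

Integration over the two balls thus gives $\bar g(y_1)\ge ce^{-Ct^2}\varphi(x-y)$. Hence (5.2) is at most

$$C\,\bar g(y_1)\,e^{C|y-y_1|^2}\int\exp\{-(c/\delta-C)(|x|+N)^2\}\,dx .$$

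Choose $\delta$ so that $c/\delta-C\ge1$. The last integral then tends to 0 as $N\to\infty$. ∎

Fix such a $\delta$. Regularity provides an open product set of pairs $(B,A)$. In its second factor choose a matrix $A_*$ and two closed balls $\mathcal A_1$ and $\mathcal A_2$ such that, for some $\kappa>0$,

$$A^2\ge A_*^2+\kappa I\ \text{ on }\mathcal A_1,\qquad A^2\le A_*^2\ \text{ on }\mathcal A_2 .$$

In the first factor choose a ball $\mathcal B$ with $d_1(\operatorname{diam}\mathcal B)^2\le\kappa/4$. There is a weight, vanishing off $\mathcal N$, under which $B$ and $A$ are independent and uniform on $\mathcal B$ and $\mathcal A_1\cup\mathcal A_2$ respectively.

Define $h$ and $h_0$ by (4.1), with $\tau=1$ and with $\tilde G$ in place of $G$. Lemma 2 applies under $P^*$ conditionally on $A$, with $Q=E^*f(B)\bar g(\gamma+B\beta)$.

Given $\epsilon>0$, take $N$ so large that $\eta_N\le\epsilon$. No constant below depends on $N$ or $\epsilon$. Apply Lemma 5 first with $y_1=y$. Then apply it with $y_1=\gamma+B_1\beta$, and average over $B_1$ with density proportional to $f$. The two results are

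$$E^*(h_01_{\{G\in\mathcal F\}}\mid A)\le C\epsilon Q,\qquad E^*(|h|1_{\{G\in\mathcal F\}}\mid A)\le C\epsilon Qe^{\kappa|\beta|^2/4}. \tag{5.3}$$

The improved rule is obtained by replacing the radius $\rho$ in (5.1) by $\rho-v(R/|R|)$, where

$$v(\omega)=w\,1_{\{G\notin\mathcal F\}}\times\begin{cases}\epsilon\,(\omega\cdot J^{1/2}h-\rho h_0),&A\in\mathcal A_1,\\ \epsilon^{3/2}h_0,&A\in\mathcal A_2.\end{cases}$$

For small $\epsilon$, $|v|\le\rho/2$. Given the design, $G$ and $\tilde G$, the reduction in expected loss is the left side of (4.2) with $\Phi=D\psi$. Here $\psi$ is the density of $R$:

$$\psi(R)=\psi_0(R)\exp(\xi\cdot R-|A\beta|^2/2),\qquad \xi=J^{-1/2}A^2\beta .$$

On $|R|\le2\rho$, the factor $\psi_0$ is bounded above and away from zero, and has bounded gradient, uniformly in $A$.

Consider first $A\in\mathcal A_1$. At $R=\rho\omega$ one has $D=2\rho(\omega\cdot b-\rho)$, while Lemma 2 gives

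$$E^*(\omega\cdot J^{1/2}h-\rho h_0\mid A)=Q(\omega\cdot b-\rho).$$

If the indicator in $v$ is omitted, the linear term of (4.2) therefore contributes $\epsilon Q\,I(\beta)$ to the gain, where

$$I(\beta)=2\rho^rE^*\Big\{1_{\mathcal A_1}(A)\int(\omega\cdot b-\rho)^2\psi(\rho\omega)\,d\omega\Big\}.$$

This function is continuous. It is strictly positive, because $\omega\cdot b-\rho$ cannot vanish at both $\omega$ and $-\omega$. On $|R|\le2\rho$,

$$|\Phi|+|\nabla\Phi|\le C(1+|\beta|)^2\exp(C|\beta|-\kappa|\beta|^2/2-|A_*\beta|^2/2).$$

Also $v^2\le C\epsilon^2wh_0$. These bounds and (5.3) control both the remainder in (4.2) and the effect of the indicator. The contribution of $\mathcal A_1$ is thus at least

$$Q\{\epsilon I(\beta)-C\epsilon^2e^{-|A_*\beta|^2/2}\}. \tag{5.4}$$

Now let $A\in\mathcal A_2$. Here $v$ is nonnegative and does not depend on $\omega$. The vectors $\xi$ and $b$ have lengths comparable to $|\beta|$, and $\xi\cdot b=|A\beta|^2\ge c|\xi||b|$. Let $\rho/2\le t\le\rho$ and let $|\beta|$ be large.

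Then $D\ge1$ at $t\omega$ for all $\omega$ in a cap of fixed radius about $\xi/|\xi|$. Outside the cap, $|D|\le C|\beta|$ and $\omega\cdot\xi\le(1-c)|\xi|$. On a smaller cap of fixed radius, $\omega\cdot\xi\ge(1-c/2)|\xi|$. It follows that $\int D\psi_0e^{t\omega\cdot\xi}\,d\omega\to\infty$ as $|\beta|\to\infty$, uniformly in $t$ and $A$. So there is a number $\beta_0$ such that

$$t^{r-1}\int\Phi(t\omega)\,d\omega\ge e^{-|A_*\beta|^2/2}\qquad\text{for }|\beta|\ge\beta_0 .$$

For $|\beta|\le\beta_0$ the left side is bounded in absolute value. By (5.3), $E^*(h_01_{\{G\notin\mathcal F\}}\mid A)$ lies between $Q/2$ and $Q$ when $\epsilon$ is small.

Combining these facts with (5.4), the total gain is at least

$$Q(c\epsilon-C\epsilon^{3/2})\ \text{ if }|\beta|\le\beta_0,\qquad Q(c\epsilon^{3/2}-C\epsilon^2)e^{-|A_*\beta|^2/2}\ \text{ if }|\beta|\ge\beta_0 .$$

A single small $\epsilon$ makes both expressions positive for all $\theta$. ∎

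**Proof of (iii).** Let $M_k$ be the neutral submodel, so that $q\ge r+3$. Take $\nu=r+2$, $\tau=1$ and the weight of Lemma 4.

For cheap $M_l$, the subspace $V_l(B)=\{\gamma_1+B\beta_1:(\gamma_1,\beta_1)\in V_l\}$ of $\mathbb R^q$ has dimension at most 2. If $w>0$ and $\bar k=l$, then $G$ is within a bounded distance of $V_l(B)$. This is immediate for a fixed norm, and follows from (2.3) for the empirical norm.

Near a point of $\mathcal B$ that maximizes $\sum_l\dim V_l(B)$, these subspaces vary continuously. Let $\zeta$ be supported close to such a point. Then there is a double cone whose unit vectors stay at a positive distance from all the $V_l(B)$ with $B$ in that support. For large $N$ it follows that $\bar k=0$ almost surely on the event $wh\ne0$.

Put $F=A^{-1}J$ and $u=\epsilon wFh/|F|$. Apply Lemma 3 with $p_0$ the standard normal density, and let the new rule choose $k$ instead of $0$ when $T\in\mathcal H(u)$. By (2.2), $D\le2(F\beta)\cdot T$. Given the design and $G$, the reduction in expected loss is therefore at least

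$$e^{-|A\beta|^2/2}\{2(F\beta)\cdot u-C|u|^{\nu'}|F\beta||A\beta|e^{|A\beta|/2}\}.$$

Since $A\in\mathcal A$, one has $|F\beta|\ge c|F||\beta|$. Also $|A\beta|\le|\beta|$. By Lemma 2 the gain is at least

$$Q|\beta|^2\Big\{c\epsilon\,E^*\big(|F|e^{-|A\beta|^2/2}\big)-C\epsilon^{\nu'}E^*\big(|F|e^{-|A\beta|^2/8}\big)\Big\}.$$

The expectations are finite, because $|F|\le C/|\Xi|$ and $\Xi$ has at least two entries. As a function of $A$, $|F|$ is homogeneous of degree $1$ or $-1$. By (4.3) with $\lambda=1/2$, the second expectation is at most a constant times the first, uniformly in $\beta$.

Since $\nu'>1$, a small $\epsilon$ makes the gain positive whenever $\beta\ne0$. When $\beta=0$, $D=-\hat\beta'J\hat\beta<0$ almost surely, and the two rules differ with positive probability. So the gain is positive there too. This completes the proof of Theorem 1. ∎

## 6. Proofs of Theorems 2 and 3

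**Proof of Theorem 2.** The words cheap and neutral now refer to the numbers $F_k(1)$. Almost surely the criterion chooses the full model or a cheap submodel.

If some cheap submodel has dimension at least 3, let $M_k$ be a cheap submodel of largest dimension and take $\nu=2$. Otherwise let $M_k$ be neutral with $q\ge r+3$, and take $\nu=r+2$. In either case no other cheap $V_l$ contains $V_k$. Use the weight of Lemma 4 and a double cone in $V_k$ that meets those subspaces only at 0. Put

$$\ell^2=S_k=S_0+|T|^2,\qquad R=T/\ell,\qquad \tau=\ell/a,\qquad \mu=A\beta .$$

Define $h$ and $h_0$ by (4.1), and let $u=Ah/a$.

Suppose $w>0$ and the criterion chooses $l\notin\{0,k\}$. Then $S_l\le CS_0\le C\ell^2$. By (2.3), some $(\gamma_1,\beta_1)\in V_l$ has $|\beta_1|\le C\tau$ and $|G-\gamma_1|\le C\tau$. Thus $(G/\tau,0)$ is within a bounded distance of $V_l$. For large $N$, the criterion therefore chooses $0$ or $k$ whenever $w>0$ and $G/\tau\in\operatorname{supp}g$. In the neutral case it then chooses $0$. In the cheap case it chooses $k$ exactly when $|R|<\rho$, for some $\rho\in(0,1)$, because $S_k/S_0=1/(1-|R|^2)$.

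The statistics $R$ and $G/\tau$ are unchanged when the responses are rescaled, so it suffices to compute the gain for $\sigma=1$. Given $A$, the density of $(\ell,R)$ is a constant multiple of

$$\ell^{\,n-q-1}e^{-(\ell^2+|\mu|^2)/2}\,e^{\ell\mu\cdot R}\,p_0(R),\qquad p_0(R)\propto(1-|R|^2)^{(n-p-2)/2},\quad |R|<1 .$$

Multiplied by $n$, the loss of $M_k$ minus that of $M_0$ is $\tilde D(R)=2\ell\mu\cdot R-\ell^2|R|^2$. By Lemma 2,

$$E^*(u\mid A,\ell,R)=Q(\tau)\mu/\ell,\qquad E^*(h_0\mid A,\ell,R)=Q(\tau).$$

In the cheap case, replace the radius $\rho$ by $\rho-v(R/|R|)$, where

$$v(\omega)=\epsilon w(2\rho\,\omega\cdot u-\rho^2h_0).$$

The expression in parentheses has conditional mean $Q(\tau)\ell^{-2}\tilde D(\rho\omega)$. Also $\int\tilde D(\rho\omega)^2d\omega\ge c\,\ell^2(\ell^2+|\mu|^2)$. Apply (4.2) with $\Phi=\tilde De^{\ell\mu\cdot R}p_0$, and put $\rho_1=(1+\rho)/2$. For small $\epsilon$, the integral over $R$, averaged over $(B,G)$, is at least

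$$Q(\tau)(\ell^2+|\mu|^2)\big\{c\epsilon\,e^{-\ell|\mu|}-C\epsilon^2(1+\ell|\mu|)e^{\rho_1\ell|\mu|}\big\}.$$

In the neutral case, choose $k$ when $R\in\mathcal H(\epsilon wu)$. By Lemma 3 with $b=\xi=\ell\mu$, the corresponding bound is

$$Q(\tau)|\mu|^2\big\{2\epsilon-C\epsilon^{\nu'}\ell^2e^{\ell|\mu|/2}\big\}.$$

Let $\Pi$ be $\ell^2+|\mu|^2$ in the first case and $|\mu|^2$ in the second, and put

$$I(\lambda)=E^*\int_0^\infty Q(\ell/a)\,\Pi\,\ell^{\,n-q-1}e^{-\lambda^2(\ell^2+|\mu|^2)}\,d\ell .$$

Since $\ell|\mu|\le(\ell^2+|\mu|^2)/2$, in both cases the gain is at least $c\epsilon I(1)-C\epsilon^{\nu'}I(\lambda)$ for a fixed $\lambda\in(0,1)$.

The ratio $\ell/a$ is unchanged when $\ell$ and $A$ are both multiplied by $\lambda$. A change of variable in $\ell$, followed by (4.3), therefore gives

$$I(\lambda)\le\lambda^{-(n-q)(r+1)-2}I(1).$$

For small $\epsilon$ the gain is at least $c\epsilon I(1)$. This is positive except in the neutral case with $\beta=0$. There $\tilde D<0$ almost surely, so the gain is again positive. ∎

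**Proof of Theorem 3.** Choose the basis so that $\Sigma=I$, and put $j=n-p$.

(i) By sufficiency, only randomized functions of $(Z,S_0)$ need be considered. Write $\sigma^{-2}=2+t$, and give $t>0$ the measure $t^{j/2-1}(2+t)^{-j/2}dt$. Given $t$, let $\theta$ be $N(0,(1-\sigma^2)I)$. Then $Z$ is standard normal and independent of $S_0$ for every $t$, and $E(Z-\theta\mid Z,S_0,t)=\sigma^2Z$. As in (2.1), the conditional mean of $\sigma^{-2}$ times the loss of $M_k$ minus that of $M_0$ is

$$t\|U_kZ\|^2+C_k-C_0 .$$

The negative part of this expression has expectation $O(\min(1,t^{-1/2}))$, which is integrable for the measure on $t$. So Fubini's theorem applies to every rule.

Given $(Z,S_0)$, the variable $t$ has a gamma distribution with mean $j/S_0=\hat\sigma^{-2}$. For a rule $\hat k$, the integrated scaled risk difference from the full model is therefore the integral of

$$\hat\sigma^{-2}\|U_{\hat k}Z\|^2+C_{\hat k}-C_0$$

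against a measure equivalent to Lebesgue measure. The stated rule minimizes the integrand, uniquely almost everywhere, and its integral is finite. No rule can dominate it.

(ii) Apply Lemma 1 in $\mathbb R^p$, with $\nu=2$ and a double cone that meets the submodels only at 0. Take $N$ so large that $\bar k=0$ on the support of $g$. On that support replace $Z$ by $Z-\epsilon S_0H^{-1}g(Z)$, and elsewhere keep $\bar m_{\bar k}$. Integration by parts (Stein's identity) shows that the risk changes by

$$j\sigma^4E\{-2\epsilon\operatorname{div}g(Z)+\epsilon^2(j+2)\,g(Z)'H^{-1}g(Z)\}.$$

Since $|g|^2\le\operatorname{div}g$, this is negative for all $\theta$ and $\sigma$ when $0<\epsilon<2/\{(j+2)|H^{-1}|\}$. ∎

The results have three limitations. The rules constructed for Theorems 1 and 2 depend on the distribution of the design. The size of the best possible improvement has not been determined. Finally, Theorem 2 is not accompanied by a converse.

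## REFERENCES

BARANCHIK, A. J. (1973). Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. *Ann. Statist.* **1** 312–321.

BERGER, J. O. (1976). Inadmissibility results for generalized Bayes estimators of coordinates of a location vector. *Ann. Statist.* **4** 302–333.

BLYTH, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22** 22–42.

BROWN, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.

BROWN, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. *Ann. Statist.* **18** 471–493.

HOFF, P. and YU, C. (2019). Exact adaptive confidence intervals for linear regression coefficients. *Electron. J. Statist.* **13** 94–119.

KEMPTHORNE, P. J. (1984). Admissible variable-selection procedures when fitting regression models by least squares for prediction. *Biometrika* **71** 593–597.

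KEMPTHORNE, P. J. (1987). Estimating the mean of a normal distribution with loss equal to squared error plus complexity cost. *Ann. Statist.* **15** 1389–1400.

KIEFER, J. and SCHWARTZ, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. *Ann. Math. Statist.* **36** 747–770.

SCLOVE, S. L., MORRIS, C. and RADHAKRISHNAN, R. (1972). Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. *Ann. Math. Statist.* **43** 1481–1490.

SENGUPTA, S. and JANSON, L. (2024). The $\ell$-test: leveraging sparsity in the Gaussian linear model for improved inference. arXiv:2406.18390.

SPIESS, J. (2017). Unbiased shrinkage estimation. arXiv:1708.06436.

STEIN, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

STONE, C. J. (1981). Admissible selection of an accurate and parsimonious normal linear regression model. *Ann. Statist.* **9** 475–485.

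TAKADA, Y. (1982). Admissibility of some variable selection rules in linear regression model. *J. Japan Statist. Soc.* **12** 45–49.

WANG, H. (1999). Brown's paradox in the estimated confidence approach. *Ann. Statist.* **27** 610–626.
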